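# Horizon-Free Credit Assignment via Last-Visit Visitation Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse outcome reward says whether an episode succeeded, but not which actions mattered. Sample guarantees for policy gradient methods pay for this with a polynomial in the episode length $H$. We show that this cost can be removed by contrasting successful and unsuccessful episodes on the right statistic: the *last* action taken in each state. In every finite stochastic environment, a discriminator on last visits determines the policy gradient exactly, with an estimation error that does not depend on $H$. Combining it with a visitation-based process reward, we obtain an on-policy softmax policy gradient method that finds an $\varepsilon$-optimal policy in $\tilde O(\mathrm{poly}(S,A)(\varepsilon^{-2}+\varepsilon^{-1}\log H))$ episodes, for $S$ states and $A$ actions. Its regret over $K$ episodes is $\tilde O(\mathrm{poly}(S,A)\sqrt K\log H)$. The method needs no coverage assumption, simulator or bootstrapping, and it never stores a transition. For arbitrary smooth policies, including policies that act on partial observations, last visits give convergence to stationary points with no dependence on $H$ at all. In contrast, ordinary visitation counts can require $\Omega(H/\log H)$ episodes to determine the sign of a single gradient.

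## 1 Introduction

Many applications of reinforcement learning (RL) supply one bit of reward per episode, recording whether the task was completed. The learner must divide the credit for this bit among all the actions it took. As episodes get longer, the influence of each action shrinks while the noise contributed by the others grows. This *credit assignment* problem is the usual explanation for slow learning from outcome rewards.

Tsao, Wagenmaker and Levine [1] address it with *success visitation matching* (SVM). They train a discriminator to separate the state-actions of successful episodes from those of unsuccessful ones, and use its log-odds as a process reward. They prove that optimal policies are preserved under deterministic transitions, and they observe faster learning on robots. Their theory does not quantify the speed-up or cover stochastic environments. This leaves open how much of the difficulty of a long horizon can be removed by contrasting successes with failures.

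In this work, we show that in finite environments all but a logarithm of it can be removed, provided that visitations are counted differently. If an episode takes an action in a state and later returns to that state, then by the Markov property the action has left no trace on the outcome. We therefore keep only the last action taken in each state. An episode of any length becomes a record of at most $S$ actions and a label saying how it ended.

We first prove that the contrast between successful and unsuccessful records gives the exact policy gradient (Theorem 4.1). Our main result, Theorem 5.1, is that policy gradient on these records, with a suitable process reward, learns a near-optimal policy in every stochastic environment. The number of episodes is polynomial in $S$ and $A$, has the optimal order in $\varepsilon$, and is logarithmic in $H$. We are not aware of an earlier sample-based policy gradient guarantee that avoids a polynomial in the horizon. We then extend the estimator to parametric policies (Theorem 5.2), and show that the visitation counts used by REINFORCE and by the implementation of SVM cannot replace it (Proposition 5.3).

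## 2 Related Work

**Rewards and credit from outcomes.** Potential-based shaping preserves optimal policies [2], but leaves the expected policy gradient unchanged. SVM [1], success conditioning [3, 4] and hindsight credit assignment [5] all compare behavior conditioned on an outcome with a reference, and count every step of an episode. Crediting only the latest action in a state appears in the replacing traces of Singh and Sutton [6], where it is used for value learning. Regenerative gradient estimators [7] cut trajectories at returns to one fixed state, so their variance depends on the time between returns. We use returns to all states at once.

**Horizon-free RL.** Jiang and Agarwal [8] asked whether a polynomial dependence on $H$ is necessary when the total reward is bounded. It is not: logarithmic dependence was obtained in [9, 10], and no dependence in [11, 12, 13]. These works treat fixed-length episodes, and their algorithms are built on recorded transitions. We do not improve on their statistical rates. Our question is whether a Monte Carlo method that sees only actions and outcomes can also escape the horizon.

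**Policy gradient theory.** Guarantees for REINFORCE [14] and its relatives are polynomial in the horizon, both for stationary points [15] and for global optimality. The latter also require coverage [16] or explicit exploration [17, 18], and unshaped softmax policy gradient can take exponential time [19]. Recent near-minimax analyses assume a generative model [20] or gradient domination [21].

**Tools we build on.** Last exits are classical in the theory of random spanning trees [22]. The mixture representation in Lemma 4.2 is known from stochastic games [23, 24], and a related horizon-independent perturbation bound is central to [12]. Concave functions of the visitations have been used for exploration and regularization [25, 26]. Our timeouts are a soft form of the unknown-state truncation in R-max [27], and our parameter schedule follows short-step interior-point methods [28].

## 3 Preliminaries

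We consider a Markov decision process (MDP) with $S$ states and $A\ge2$ actions, and write $m=SA$. An episode starts from a distribution $P_{\mathrm{init}}$. Taking action $a$ in state $s$ leads, with unknown probabilities, either to another state or to the end of the episode with a *label*, success or failure. The outcome reward $Y$ is the indicator of success. We assume that the expected episode length is at most $H$ under every stationary policy and from every state. The learner does not know $H$.

Let $\mathcal J(\pi)$ be the success probability of $\pi$ and $\mathcal J^\star$ its maximum, which a deterministic stationary policy attains. Softmax policies are $\pi_\theta(a\mid s)\propto e^{\theta(s,a)}$. The *visitation* $w^\pi(s,a)$ is the expected number of times $(s,a)$ is selected in an episode. We will also use MDPs with more than two labels.

We use two standard facts. First, the visitations of stationary policies form a convex polytope [29]. Second, if $\mathsf A_r^\pi$ is the advantage function of $\pi$ for a reward $r$, then the performance difference lemma and the policy gradient theorem [16, 30] state that

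$$\langle r,w^{\pi'}-w^\pi\rangle=\sum_{s,a}w^{\pi'}(s,a)\,\mathsf A^\pi_r(s,a),\qquad \frac{\partial\langle r,w^{\pi_\theta}\rangle}{\partial\theta(s,a)}=w^{\pi_\theta}(s,a)\,\mathsf A_r^{\pi_\theta}(s,a).\tag{1}$$

## 4 Last-Visit Visitation Matching

We want a learning signal that (a) is correct in stochastic environments and (b) does not fade as episodes get longer. We first construct such a signal, and then build a complete algorithm from it.

### 4.1 Last Visits Determine the Policy Gradient

Let $L_s$ be the last action selected in state $s$ during an episode, with $L_s=\varnothing$ if $s$ is not visited. Define the *last-visit visitations* $\ell(s,a)=\mathbb P(L_s=a)$ and $\ell(s)=\mathbb P(L_s\ne\varnothing)$.

**Theorem 4.1.** *Let $R$ be any real function of the episode's label. Under a softmax policy, for every $s$ with $\ell(s)>0$,*

$$\frac{\partial\,\mathbb E[R]}{\partial\theta(s,a)}=\mathbb E\Big[\mathbb I\{L_s=a\}\,\big(R-\mathbb E[R\mid L_s\neq\varnothing]\big)\Big].\tag{2}$$

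*The derivative is zero if $\ell(s)=0$.*

The proof is in Appendix A. For $R=Y$, the right side equals $\ell(s,a)\big(f(s,a)-f(s)\big)$, where

$$f(s,a)=\mathbb P(\text{success}\mid L_s=a),\qquad f(s)=\mathbb P(\text{success}\mid L_s\ne\varnothing).$$

These are the optimal discriminators on last visits. Let $\ell^+$ and $\ell^-$ be the last-visit visitations conditioned on success and on failure. By Bayes' rule, the gradient has the sign of

$$\log\frac{\ell^+(s,a)}{\ell^-(s,a)}-\log\frac{\ell^+(s)}{\ell^-(s)}$$

whenever these ratios are finite and positive. This is the SVM reward computed on last visits and centered at each state.

The usual policy gradient sums up to $H$ tiny advantages, each estimated from a noisy outcome. Equation (2) has one bounded term per state-action pair. The proof shows that $f(s,a)-f(s)$ is the advantage of $(s,a)$ divided by the probability of never returning to $s$. Conditioning on a last visit therefore magnifies the advantages that long loops have diluted.

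**Stochastic policies as mixtures.** An accurate gradient is useful only if we can take a reasonably long step along it. The next lemma shows that the step size need not depend on $H$ either. For a deterministic policy $\sigma$, let $P_\sigma$ be its transition matrix on the $S$ states. For a direction $u\in\mathbb R^m$, let

$$D(u)=\sum_s\Big(\max_a u(s,a)-\min_a u(s,a)\Big)\le\sqrt{2S}\,\|u\|_2 .$$

**Lemma 4.2.** *We have $w^{\pi_\theta}=\sum_\sigma\nu_\theta(\sigma)\,w^\sigma$, where $\nu_\theta$ is the distribution on deterministic policies with*

$$\nu_\theta(\sigma)\propto\det(I-P_\sigma)\,e^{\sum_s\theta(s,\sigma(s))}.$$

*Let $F$ be an affine function of the visitation that is nonnegative at every $w^\sigma$ and positive at one of them. Along the line $\theta+tu$,*

$$|(\log F)'|\le D(u),\qquad |(\log F)''|\le \tfrac14D(u)^2,\qquad |F''|\le\tfrac54D(u)^2F .$$

### 4.2 Reinforcement Learning with Last-Visit Process Rewards

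Correct credit assignment does not by itself make a policy explore. The usual remedy is to reward rarely visited pairs. However, the visitation $w(s,a)$ is hard to estimate when $(s,a)$ is reached rarely and then repeated many times. We avoid this by turning visitations into probabilities of additional outcomes.

**Timeouts.** Each pair $i=(s,a)$ has a *patience* $T_i\ge0$. Whenever $i$ is selected, the learner flips a coin, and with probability $\kappa_i=1/(1+T_i)$ it closes the episode's record with the label $i$. We call this a *timeout*. The physical episode may continue under the same policy.

The records are then episodes of a truncated MDP with $m+2$ labels. Let $q_i$ be the probability of label $i$, and let $\bar{\mathcal J}\le\mathcal J$ be the probability of success before any timeout. A state is *active* if at least one of its pairs has positive patience.

**The process reward.** For parameters $\beta\ge1$ and $\delta>0$, we maximize

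$$\Phi=\beta\,\bar{\mathcal J}+\sum_{i}\log z_i,\qquad z_i=q_i+\delta.\tag{3}$$

The gradient of $\Phi$ is the policy gradient for a reward that pays $\beta$ for success and $1/z_i$ for label $i$. In expectation, the second part is a dense process reward of $\kappa_i/z_i$ on each use of pair $i$. Both parts are functions of the label, so Theorem 4.1 applies.

**The full algorithm.** Algorithm 1 has two stages. The first increases the patience of every pair that times out often, until no policy can time out with significant probability. The second increases the weight of the outcome reward. Below, $C$ is a sufficiently large absolute constant.

---

**Algorithm 1: RL with last-visit visitation matching**

**Input:** accuracy $\varepsilon\in(0,1]$ and failure probability $\zeta\in(0,1/2)$.

Set $\rho=\frac1{8m}$, $\eta=\frac1{128mS}$ and $\alpha=\frac\varepsilon{42m}$. Initialize $\theta=0$, $T=0$ and $\beta=1$. Throughout, $\delta=\frac{\alpha}{56(m+\beta)}$.

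1. Run CENTER.
2. **Stage 1.** While some pair has $\hat z_i\ge\alpha$: choose one such $i$, set $T_i\leftarrow\max\{\rho\delta,(1+\rho)T_i\}$, and run CENTER.
3. **Stage 2.** While $\beta<8m/\varepsilon$: set $\beta\leftarrow(1+\rho)\beta$ and run CENTER.
4. Output $\pi_\theta$.

**CENTER** repeats steps (a)–(c). On the $k$-th pass, counted over the whole run, it uses $n=\lceil Cm^2S\iota_k/\delta\rceil$ with $\iota_k=\log(20mk^2/\zeta)$.

(a) Collect $n$ records with $\pi_\theta$. Let $\hat z_i$ be $\delta$ plus the fraction with label $i$. Define $R(\text{success})=\beta$, $R(\text{failure})=0$ and $R(i)=1/\hat z_i$.

(b) Collect $n$ new records, indexed by $j$. For each active state $s$, let $\bar R_s$ be the mean of $R$ over the records that visit $s$, and set
$$\hat g(s,a)=\frac1n\sum_{j:\,L_s^j=a}(R_j-\bar R_s).$$
Set $\hat g=0$ at inactive states.

(c) If $\|\hat g\|_2\le3/16$, return. Otherwise set $\theta\leftarrow\theta+\eta\,\hat g/\|\hat g\|_2$.

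---

The algorithm stores $O(SA)$ numbers. From each episode it uses only the last actions and the label.

**Connection to interior-point methods.** Objective (3) is a barrier problem over the polytope of visitations, and Algorithm 1 follows its maximizer as the parameters change. Here a Monte Carlo gradient step replaces the Newton step of [28]. Staying close to the maximizer also has a statistical purpose: it keeps every active state visited often enough for the next gradient to be estimated.

## 5 Guarantees

We now ask (a) whether last-visit matching removes the horizon from the cost of learning and (b) which of its ingredients are needed.

### 5.1 Last-Visit Matching Enables Horizon-Free RL

**Theorem 5.1.** *Let $\Lambda=\log(2SAH/\varepsilon)$ and $\iota=\log(SA\Lambda/\zeta)$. In every MDP as in Section 3, with probability at least $1-\zeta$, Algorithm 1 outputs a policy with $\mathcal J(\pi_\theta)\ge\mathcal J^\star-\varepsilon$ after*

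$$O\!\left(\iota\left(\frac{S^8A^6}{\varepsilon^2}+\frac{S^9A^7\Lambda}{\varepsilon}\right)\right)$$

*episodes. Suppose the output is played in all later episodes, and let $\pi_k$ be the policy used in episode $k$. On the same event, for every $K$,*

$$\sum_{k=1}^K\big(\mathcal J^\star-\mathcal J(\pi_k)\big)\le K\varepsilon+O\!\left(\frac{S^9A^7\Lambda\iota}{\varepsilon}\right).$$

The proof is in Appendix B. Taking $\varepsilon=K^{-1/2}$ gives regret $\tilde O(S^9A^7\sqrt K\log H)$. The orders $\varepsilon^{-2}$ and $\sqrt K$ are necessary already for two-armed bandits. The leading term of the episode bound depends on the horizon only through $\log\log H$.

The theorem requires no demonstrations, no initial successes and no lower bound on any visitation or transition probability. In particular, it covers tasks that the initial policy completes with exponentially small probability.

### 5.2 Last-Visit Matching Extends to Parametric Policies

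Suppose now that in state $s$ the policy sees only a fresh observation $x\sim O(\cdot\mid s)$, from an arbitrary space, and draws its action from $\pi_\phi(\cdot\mid x)$. The state is available during training, but only for assigning credit. Assume that $\pi_\phi$ is positive and twice continuously differentiable in $\phi$, with

$$\|\nabla\log\pi_\phi(a\mid x)\|\le G,\qquad \|\nabla^2\log\pi_\phi(a\mid x)\|\le B.$$

Given $n$ episodes, let $I_s$ be the set of those that visit $s$, and let $\bar Y_s$ be their mean outcome. Let $\psi_s^j$ be the score $\nabla\log\pi_\phi(a\mid x)$ at the last visit to $s$ in episode $j$. Define

$$\hat g=\frac1n\sum_s\sum_{j\in I_s}\psi^j_s\,(Y_j-\bar Y_s).$$

**Theorem 5.2.** *We have $\mathbb E\|\hat g-\nabla\mathcal J(\phi)\|^2\le9S^2G^2/n$. Moreover, with $M=7S^2G^2+2SB$, the iterates $\phi_{t+1}=\phi_t+\hat g_t/M$ satisfy*

$$\frac1N\sum_{t=1}^N\mathbb E\|\nabla\mathcal J(\phi_t)\|^2\le\frac{2M}N+\frac{9S^2G^2}n .$$

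The proof is in Appendix C. These bounds do not involve the horizon, the number of actions or the size of the observation space.

### 5.3 Understanding Last-Visit Matching

**Would ordinary visitations do as well?** Consider an MDP with one state and two actions, one of which is good. After each step the episode ends with probability $1/H$. It then succeeds with probability $3/4$ if the final action was good, and $1/4$ otherwise.

Under the uniform policy, the gradient in the logit of the good action is $1/8$. The last-visit discriminator takes the values $3/4$ and $1/4$, so a constant number of episodes reveals the sign of the gradient. A discriminator for a fixed step $h$ takes the values $\frac12\pm\frac1{4H}$. Pooling the steps does not repair this.

**Proposition 5.3.** *Let $H\ge2$. Suppose a test sees, for each of $n$ episodes of the uniform policy, the outcome and the number of times each action was taken. If it identifies the good action with probability at least $3/4$ whichever action is good, then $n\ge\frac{3(H-1)}{8\log H}$.*

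These statistics determine the REINFORCE estimate with any state baseline, as well as the count-based SVM reward pooled over steps. The proposition concerns estimation at a fixed policy, and does not restrict methods that compare different policies.

**Is the process reward needed?** Consider a chain of $S$ states in which one action advances and the other fails. The uniform policy succeeds with probability $2^{-S}$. Without the second term of (3), and with no timeouts, every estimate $\hat g$ is zero until the first success. Last visits remove the polynomial dependence on $H$, while the process reward removes this exponential dependence on $S$.

**What about discounted rewards?** Take an MDP with rewards $r(s,a)\in[0,1]$ and discount $\gamma$. End the episode with probability $1-\gamma$ at each step, and on ending declare success with probability $r(s,a)$. Then $\mathcal J$ is $(1-\gamma)$ times the discounted value, and $H=1/(1-\gamma)$. Theorem 5.1 thus applies to every finite discounted MDP that can be reset to its initial distribution.

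## 6 Conclusion

We have shown that comparing the last visits of successful and unsuccessful episodes assigns credit exactly in stochastic environments, and yields a policy gradient method whose episode complexity is only logarithmic in the horizon.

The main limitation is that the method must recognize a return to a state. Our bounds therefore depend on a finite $S$, even when the policy acts on rich observations, and they give no gain if time is part of the state. The powers of $S$ and $A$ in Theorem 5.1 are large, and Theorem 5.2 guarantees only stationarity. Finding a learned notion of return that keeps these guarantees in continuous spaces is a natural next step.

## References

[1] R. Tsao, A. Wagenmaker, S. Levine. Learning process rewards via success visitation matching for efficient RL. arXiv:2606.23640, 2026.

[2] A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations. ICML, 1999.

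[3] D. Russo. Success conditioning as policy improvement. arXiv:2601.18175, 2026.

[4] M. Brun, X. A. Sun. On the convergence of success conditioning for policy optimization. arXiv:2610.03642, 2026.

[5] A. Harutyunyan et al. Hindsight credit assignment. NeurIPS, 2019.

[6] S. Singh, R. Sutton. Reinforcement learning with replacing eligibility traces. Machine Learning, 1996.

[7] P. Marbach, J. Tsitsiklis. Simulation-based optimization of Markov reward processes. IEEE Trans. Automatic Control, 2001.

[8] N. Jiang, A. Agarwal. Open problem: the dependence of sample complexity lower bounds on planning horizon. COLT, 2018.

[9] R. Wang, S. Du, L. Yang, S. Kakade. Is long horizon RL more difficult than short horizon RL? NeurIPS, 2020.

[10] Z. Zhang, X. Ji, S. Du. Is reinforcement learning more difficult than bandits? COLT, 2021.

[11] Y. Li, R. Wang, L. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. FOCS, 2021.

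[12] Z. Zhang, X. Ji, S. Du. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. COLT, 2022.

[13] R. Zhou, Z. Zhang, M. Fazel, S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.

[14] R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. Machine Learning, 1992.

[15] R. Yuan, R. Gower, A. Lazaric. A general sample complexity analysis of vanilla policy gradient. AISTATS, 2022.

[16] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. JMLR, 2021.

[17] A. Agarwal, M. Henaff, S. Kakade, W. Sun. PC-PG: policy cover directed exploration for provable policy gradient learning. NeurIPS, 2020.

[18] L. Shani, Y. Efroni, A. Rosenberg, S. Mannor. Optimistic policy optimization with bandit feedback. ICML, 2020.

[19] G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. Mathematical Programming, 2023.

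[20] A. Barua, S. Khodadadian. Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound. arXiv:2611.28628, 2026.

[21] L. Cesani, M. Papini, M. Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692, 2026.

[22] D. Wilson. Generating random spanning trees more quickly than the cover time. STOC, 1996.

[23] E. Solan. Continuity of the value of competitive Markov decision processes. J. Theoretical Probability, 2003.

[24] L. Attia, M. Oliu-Barton. A formula for the value of a stochastic game. PNAS, 2019.

[25] E. Hazan, S. Kakade, K. Singh, A. Van Soest. Provably efficient maximum entropy exploration. ICML, 2019.

[26] C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang. Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. NeurIPS, 2020.

[27] R. Brafman, M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. JMLR, 2002.

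[28] J. Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. Mathematical Programming, 1988.

[29] E. Altman. Constrained Markov Decision Processes. Chapman & Hall, 1999.

[30] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

## A Proofs of Theorem 4.1 and Lemma 4.2

**Proof of Theorem 4.1.** Fix $s$ and write $\pi_a=\pi_\theta(a\mid s)$. Suppose $a$ has just been selected in $s$. Let $e_a$ be the probability that the episode ends without another visit to $s$, and let $u_a$ be the expectation of $R$ times the indicator of this event.

The quantities $e_a$, $u_a$, $\ell(s)$ and $\mathbb E[R\,\mathbb I\{L_s=\varnothing\}]$ do not depend on $\theta(s,\cdot)$. Since episodes terminate, $\bar e=\sum_b\pi_be_b>0$. Summing over the number of returns to $s$ gives

$$\ell(s,a)=\ell(s)\frac{\pi_ae_a}{\bar e},\qquad\mathbb E[R\,\mathbb I\{L_s=a\}]=\ell(s)\frac{\pi_au_a}{\bar e}.$$

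Hence

$$\mathbb E[R]=\mathbb E[R\,\mathbb I\{L_s=\varnothing\}]+\ell(s)\,\frac{\sum_be^{\theta(s,b)}u_b}{\sum_be^{\theta(s,b)}e_b}.$$

If $\ell(s)=0$, this does not depend on $\theta(s,\cdot)$. Otherwise the last fraction is $V:=\mathbb E[R\mid L_s\ne\varnothing]$. Differentiating in $\theta(s,a)$ gives $\ell(s)\pi_a(u_a-e_aV)/\bar e$, which is (2). $\square$

For $R=Y$ and $e_a>0$, we have $f(s,a)=u_a/e_a$, and the advantage of $(s,a)$ is $u_a-e_aV$. This gives the magnification property stated in Section 4.1.

**Proof of Lemma 4.2.** Each $P_\sigma$ has spectral radius less than one, so $d_\sigma:=\det(I-P_\sigma)>0$. Write $\pi(\sigma)=\prod_s\pi(\sigma(s)\mid s)$. Row $s$ of $I-P_\pi$ is the $\pi(\cdot\mid s)$-average of the rows for the individual actions. By multilinearity,

$$\det(I-P_\pi)=\sum_\sigma\pi(\sigma)d_\sigma.$$

The state visitations $w^\pi(s)=\sum_aw^\pi(s,a)$ solve $(w^\pi)^\top(I-P_\pi)=P_{\mathrm{init}}^\top$. By Cramer's rule, $w^\pi(s)\det(I-P_\pi)$ is the determinant of $I-P_\pi$ with row $s$ replaced by $P_{\mathrm{init}}^\top$. Expanding in the other rows and multiplying by $\pi(a\mid s)$ gives

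$$w^\pi(s,a)\det(I-P_\pi)=\sum_\sigma\pi(\sigma)\,d_\sigma\,w^\sigma(s,a).$$

This is the mixture representation.

Now let $X(\sigma)=\sum_su(s,\sigma(s))$, which ranges over an interval of length $D(u)$. Along $\theta+tu$,

$$\log F=\log\sum_\sigma\nu_\theta(\sigma)F(w^\sigma)e^{tX(\sigma)}-\log\sum_\sigma\nu_\theta(\sigma)e^{tX(\sigma)}.$$

The first derivative is a difference of two means of $X$. The second is a difference of two variances of $X$, each in $[0,D(u)^2/4]$. The last bound follows from $F''=F\big((\log F)''+((\log F)')^2\big)$. $\square$

## B Proof of Theorem 5.1

All visitations in this appendix refer to the truncated MDP. Thus $q_i=\kappa_iw_i$, the function $\bar{\mathcal J}$ is linear in $w$, and $\Phi$ is concave in $w$. Primes and stars denote quantities at visitations $w'$ and $w^*$. Let $\mathrm{gap}(\theta)$ be the maximum of $\Phi$ over all stationary policies minus $\Phi(\theta)$, and let $g=\nabla_\theta\Phi$.

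Write $r_w=\nabla_w\Phi(w)$ and $d(x)=x-1-\log x\ge0$. Directly from (3),

$$\Phi(w')-\Phi(w)=\langle r_w,w'-w\rangle-\sum_id(z_i'/z_i).\tag{4}$$

At an inactive state the logits are still zero and every action times out. All actions there have the same reward $r_w$ and no continuation. Their advantages, and the corresponding coordinates of $g$, are therefore zero.

We will maintain two invariants.

* **(I1)** $\mathrm{gap}(\theta)\le1$.
* **(I2)** For each pair $i$ at an active state, some stationary policy has $q_i\ge\alpha/4$.

Initially all states are inactive. Then (I2) is vacuous, and (1) and (4) give $\mathrm{gap}(\theta)=0$.

### B.1 Consequences of the invariants

**Lemma B.1.** *Under (I1), every stationary visitation $w'$ satisfies*

$$\bar{\mathcal J}'-\bar{\mathcal J}(\theta)\le\frac{4m}\beta,\qquad\sum_i\frac{q_i'}{z_i}\le7(m+\beta).$$

*If (I2) also holds, then $q_i\ge\delta$ for each pair $i$ at an active state.*

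*Proof.* Let $w^*$ maximize $\Phi$. Optimality over a convex set gives $\langle r_{w^*},w'-w^*\rangle\le0$, that is,

$$\beta(\bar{\mathcal J}'-\bar{\mathcal J}^*)+\sum_i\frac{q_i'}{z_i^*}\le\sum_i\frac{q_i^*}{z_i^*}\le m.\tag{5}$$

Applying (4) at $w^*$, with the current visitation as $w'$, gives $\sum_id(z_i/z_i^*)\le\mathrm{gap}(\theta)\le1$. Since $d(1/7)>1$ and $d(4)>1$, every ratio $z_i/z_i^*$ lies in $[1/7,4]$. Together with (5), this proves the second inequality.

Next,

$$\beta\big(\bar{\mathcal J}^*-\bar{\mathcal J}(\theta)\big)=\mathrm{gap}(\theta)+\sum_i\log(z_i/z_i^*)\le1+m\log4 .$$

Adding $\beta(\bar{\mathcal J}'-\bar{\mathcal J}^*)\le m$, from (5), proves the first inequality.

Finally, apply the second inequality to the policy in (I2). It gives $z_i\ge\alpha/(28(m+\beta))=2\delta$, so $q_i\ge\delta$. $\square$

**Lemma B.2.** *Under (I1) and (I2), if $\|g\|_2\le1/4$ then $\mathrm{gap}(\theta)\le1/4$.*

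*Proof.* Fix $w'$, and let the sums below range over pairs at active states. By (1) and $\sum_ag(s,a)=0$,

$$\langle r_w,w'-w\rangle=\sum_i\frac{q_i'}{q_i}g_i=\sum_i\Big(\frac{q_i'}{q_i}-1\Big)g_i=\sum_it_i(x_i-1),$$

where $x_i=z_i'/z_i$ and $t_i=g_iz_i/q_i$. Lemma B.1 gives $z_i\le2q_i$, so $|t_i|\le2|g_i|\le1/2$. For $|t|\le1/2$,

$$\sup_{x>0}\{t(x-1)-d(x)\}=-t-\log(1-t)\le t^2.$$

By (4), $\Phi(w')-\Phi(w)\le\sum_it_i^2\le4\|g\|_2^2\le1/4$. $\square$

**Lemma B.3.** *Under (I1), if $\|u\|_2=\eta$ then $\Phi(\theta+u)\ge\Phi(\theta)+\langle g,u\rangle-\eta/16$.*

*Proof.* Write $D=D(u)\le\sqrt{2S}\,\eta$, so that $e^D\le3/2$. Let $\Delta=\max_\pi\bar{\mathcal J}(\pi)-\bar{\mathcal J}$. Up to a constant, $\Phi=-\beta\Delta+\sum_i\log z_i$.

Lemma 4.2 applies to each $z_i$, and to $\Delta$ unless $\Delta$ is identically zero. By Lemma B.1, $\beta\Delta\le4m$ at $\theta$. Hence $\beta\Delta\le4me^D\le6m$ on the whole segment from $\theta$ to $\theta+u$. On that segment,

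$$|\Phi''|\le\Big(\tfrac54\cdot6m+\tfrac m4\Big)D^2\le16mS\eta^2.$$

The Taylor remainder is at most $8mS\eta^2=\eta/16$. $\square$

### B.2 Estimating the gradient

**Lemma B.4.** *Suppose (I1) and (I2) hold at the start of the $k$-th pass of CENTER, and let $\xi=1/(100m\sqrt S)$. With conditional probability at least $1-10me^{-\iota_k}$,*

$$|\hat z_i-z_i|\le\xi z_i\ \text{ for all } i,\qquad\|\hat g-g\|_2\le1/16.$$

*Proof.* Write $\iota=\iota_k$ in this proof. Each concentration bound below fails with probability at most $2e^{-\iota}$, and we use at most $5m$ of them.

*The first batch.* Bernstein's inequality gives $|\hat z_i-z_i|\le\sqrt{2q_i\iota/n}+\iota/n$. This is at most $\xi z_i$ for large $C$, because $z_i\ge\max\{q_i,\delta\}$.

Condition on this event. Let $\tilde g$ be the gradient of $\mathbb E[R]$ with the function $R$ held fixed, restricted to active states. On those coordinates, $\tilde g-g=\sum_i(1/\hat z_i-1/z_i)\nabla z_i$. Lemma 4.2 gives $\|\nabla z_i\|_2\le\sqrt{2S}\,z_i$. Therefore

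$$\|\tilde g-g\|_2\le2\xi m\sqrt{2S}\le1/32.$$

*The second batch.* The algorithm always has $\beta\le9m/\varepsilon$, which implies $\beta^2\le1/\delta$. Thus $0\le R\le1/\delta$, and

$$\mathbb E[R^2]\le\beta^2+\sum_i\frac{q_i}{\hat z_i^2}\le v:=\frac{3m}\delta .$$

Fix an active state $s$ and an action $a$. Let $X_a$ and $X$ be the batch means of $R\,\mathbb I\{L_s=a\}$ and $R\,\mathbb I\{L_s\ne\varnothing\}$. Let $\hat p$ be the fraction of records with $L_s=a$ among those that visit $s$, and let $p=\ell(s,a)/\ell(s)$. Then

$$\hat g(s,a)=X_a-\hat pX,\qquad\tilde g(s,a)=\mathbb EX_a-p\,\mathbb EX,$$

where the second identity is Theorem 4.1.

By Bernstein's inequality, $X_a$ and $X$ are each within $\sqrt{2v\iota/n}+\iota/(\delta n)$ of their means. By Lemma B.1, $\ell(s)\ge\delta$, so a Chernoff bound shows that at least $n\ell(s)/2$ records visit $s$. Given their number, Hoeffding's inequality yields $|\hat p-p|\le\sqrt{\iota/(n\ell(s))}$. Cauchy–Schwarz gives $\mathbb EX\le\sqrt{v\ell(s)}$. Combining these bounds,

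$$|\hat g(s,a)-\tilde g(s,a)|\le4\sqrt{\frac{v\iota}n}+\frac{2\iota}{\delta n}\le\frac1{32\sqrt m}$$

for large $C$. Hence $\|\hat g-\tilde g\|_2\le1/32$. $\square$

Call a pass *accurate* if the conclusions of Lemma B.4 hold.

**Corollary B.5.** *Suppose CENTER starts with (I1) and (I2), and its passes are accurate. Then it preserves both invariants, makes $O(mS)$ passes, and returns with $\mathrm{gap}(\theta)\le1/4$.*

*Proof.* If a pass takes a step $u$, then $\langle g,u\rangle\ge\eta(\|\hat g\|_2-1/16)\ge\eta/8$. By Lemma B.3, $\Phi$ increases by at least $\eta/16$. So (I1) is preserved and there are at most $16/\eta$ steps. Invariant (I2) does not involve $\theta$. On return, $\|g\|_2\le1/4$, and Lemma B.2 applies. $\square$

### B.3 Changing the parameters

**Lemma B.6.** *Suppose CENTER has just returned as in Corollary B.5. Then the next parameter update, in either stage, preserves (I1) and (I2).*

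*Proof.* We consider the two stages separately.

**Case 1: the patience $T_i$ increases.** Here $\beta=1$. Fix any stationary policy, and let $p$ be the probability that pair $i$ is ever selected. Given that $i$ is selected and does not time out, let $y$ be the probability that it is selected again.

For a label $j\ne i$, including success, let $b_j$ be the probability of ending with $j$ before $i$ is first selected. Let $u_j$ be the probability of ending with $j$ before $i$ is selected again, given that $i$ has just been selected and did not time out. None of $p,y,b_j,u_j$ depends on $T_i$. Summing geometric series,

$$q_i=\frac p{1+T_i(1-y)},\qquad\mathbb P(\text{label }j)=b_j+\frac{p\,u_jT_i}{1+T_i(1-y)}.$$

The update therefore divides $q_i$ by a factor between $1$ and $1+\rho$, and does not decrease the probability of any other label. If $T_i$ was positive, each other label probability grows by a factor of at most $1+\rho$. If $T_i$ was zero, each grows by at most $\rho\delta$. In both cases every $z_j$ grows by a factor of at most $1+\rho$, and $\bar{\mathcal J}$ grows by at most $\rho$.

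So for every stationary policy, the change in $\Phi$ lies in $[-\rho,(m+1)\rho]$. The new gap is at most $1/4+(m+2)\rho\le1/2$, which gives (I1).

For (I2), the update occurs only when $\hat z_i\ge\alpha$. By accuracy, the current policy has $q_i\ge\alpha/2$ before the update, and so $q_i\ge\alpha/4$ after it. Updates to other pairs never decrease $q_i$ for this policy. Thus every pair with positive patience has a policy as required by (I2).

Now let $(s,b)$ be a pair with zero patience at an active state. Some pair $(s,a)$ has positive patience, and its policy reaches $s$ with probability at least $\alpha/4$. Change that policy to play $b$ in $s$. The probability of reaching $s$ is unchanged, and every episode that reaches $s$ now times out at $(s,b)$. This proves (I2).

**Case 2: $\beta$ increases.** The truncated MDP is unchanged, so (I2) persists. The shift $\delta$ decreases by a factor of at most $1+\rho$, so for every policy the change in $\sum_i\log z_i$ lies in $[-m\rho,0]$. By Lemma B.1 at the old parameters, the new gap is at most

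$$\tfrac14+m\rho+\rho\beta\cdot\frac{4m}\beta=\tfrac78 .\qquad\square$$

### B.4 Concluding the proof

Since $\sum_k10me^{-\iota_k}\le\zeta$, induction over the passes shows that, with probability at least $1-\zeta$, every pass is accurate and both invariants always hold. We work on this event.

**Optimality.** When Stage 1 ends, every $z_i$ is at most $2\alpha$. By Lemma B.1 with $\beta=1$, every stationary policy then times out with total probability

$$\sum_iq_i'\le14(m+1)\alpha\le\varepsilon/2.$$

An optimal policy therefore has $\bar{\mathcal J}\ge\mathcal J^\star-\varepsilon/2$. The patiences do not change afterwards. By Lemma B.1, every policy used in Stage 2 satisfies

$$\mathcal J^\star-\mathcal J(\pi_\theta)\le\frac\varepsilon2+\frac{4m}\beta.\tag{6}$$

At termination $\beta\ge8m/\varepsilon$, so the output is $\varepsilon$-optimal.

**Number of episodes.** An increase of $T_i$ requires $\alpha/2\le q_i=\kappa_iw_i\le H/(1+T_i)$. The first increase sets $T_i=\rho\delta$, and each later one multiplies it by $1+\rho$. So each pair is updated $O(m\Lambda)$ times, and Stage 1 makes $O(m^2\Lambda)$ calls to CENTER. Stage 2 makes $O(m\log(m/\varepsilon))$ calls.

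There are $O(m^3S\Lambda)$ passes in total, so $\iota_k=O(\iota)$ for all of them, with $\iota$ as in the theorem. Since $1/\delta=O(m(m+\beta)/\varepsilon)$, a call at weight $\beta$ uses

$$O\!\left(\frac{m^4S^2(m+\beta)\,\iota}\varepsilon\right)\tag{7}$$

episodes. The initial call and Stage 1 together use $O(m^7S^2\Lambda\iota/\varepsilon)$ episodes. In Stage 2 the weights form a geometric sequence with sum $O(m^2/\varepsilon)$. That stage therefore uses

$$O\!\left(\frac{m^6S^2\iota}{\varepsilon^2}+\frac{m^6S^2\Lambda\iota}\varepsilon\right)$$

episodes. Substituting $m=SA$ gives the first claim.

**Regret.** Each episode before Stage 2 contributes at most one. By (6), an episode in Stage 2 contributes at most $\varepsilon+\min\{1,4m/\beta\}$, and each later episode contributes at most $\varepsilon$. We have $(m+\beta)\min\{1,4m/\beta\}\le5m$. By (7), the Stage 2 contributions beyond $\varepsilon$ per episode sum to $O(m^6S^2\Lambda\iota/\varepsilon)$. The total is $K\varepsilon+O(m^7S^2\Lambda\iota/\varepsilon)$. $\square$

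## C Proofs of Theorem 5.2 and Proposition 5.3

**Proof of Theorem 5.2.** The policy induces the stationary policy $\pi(a\mid s)=\mathbb E_{x\sim O(\cdot\mid s)}\pi_\phi(a\mid x)$. Writing $\psi=\nabla\log\pi_\phi(a\mid x)$, we have

$$\nabla\log\pi(a\mid s)=\mathbb E[\psi\mid s,a],\qquad\nabla^2\log\pi(a\mid s)=\mathbb E[\nabla^2\log\pi_\phi\mid s,a]+\mathrm{Cov}(\psi\mid s,a).$$

Their norms are at most $G$ and $B+G^2$.

Given the state-action trajectory and its label, the law of each observation depends only on the state and action at that step. Theorem 4.1 and the chain rule at $\theta=\log\pi$ therefore give

$$\nabla\mathcal J(\phi)=\sum_s\ell(s)\,c_s,\qquad c_s=\mathrm{Cov}(\psi_s,Y\mid L_s\ne\varnothing),\qquad\|c_s\|\le G/2.$$

*Bias.* Given $|I_s|=j\ge1$, the inner sum for state $s$ in $\hat g$ has mean $(j-1)c_s$. Since $\mathbb E(|I_s|-1)_+=n\ell(s)-\mathbb P(I_s\ne\emptyset)$, the bias of $\hat g$ has norm at most $SG/(2n)$.

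*Variance.* Adding a pair $(\psi,Y)$ to $j\ge1$ pairs with means $(\bar\psi,\bar Y)$ changes the inner sum by $\frac j{j+1}(\psi-\bar\psi)(Y-\bar Y)$. This has norm at most $2G$, and adding a first pair changes nothing. Replacing one episode thus changes $\hat g$ by at most $4SG/n$. The Efron–Stein inequality gives $\mathbb E\|\hat g-\mathbb E\hat g\|^2\le8S^2G^2/n$, which proves the first claim.

*Convergence.* Along a unit direction in $\phi$, the logits $\theta=\log\pi$ satisfy $D(\theta')\le2SG$ and $D(\theta'')\le2S(B+G^2)$. Lemma 4.2 with $F=\mathcal J\le1$ gives

$$|\mathcal J''|\le\tfrac54(2SG)^2+2S(B+G^2)\le M.$$

The case $\mathcal J\equiv0$ is trivial. Hence

$$\mathcal J(\phi_{t+1})\ge\mathcal J(\phi_t)+\frac{\|\nabla\mathcal J(\phi_t)\|^2-\|\hat g_t-\nabla\mathcal J(\phi_t)\|^2}{2M}.$$

Take expectations, sum over $t$, and use $0\le\mathcal J\le1$. $\square$

**Proof of Proposition 5.3.** Let $N_1$ and $N_2$ be the action counts in an episode, and let $N=N_1+N_2$. Their joint law is the same whichever action is good. Given the counts, the last action is action 1 with probability $N_1/N$. The success probability is therefore $\frac12+x$ in one environment and $\frac12-x$ in the other, where $x=(N_1-N_2)/(4N)$.

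Since $|x|\le1/4$, the KL divergence between these two Bernoulli laws is at most $(2x)^2/(3/16)$. We have $\mathbb E[(N_1-N_2)^2\mid N]=N$, and $N$ is geometric with mean $H$. So the divergence per episode is at most

$$\frac43\,\mathbb E\frac1N=\frac43\cdot\frac{\log H}{H-1}.$$

A test that is correct with probability $3/4$ in both environments requires total variation distance at least $1/2$. By Pinsker's inequality, the total divergence must then be at least $1/2$. This gives $n\ge3(H-1)/(8\log H)$. $\square$
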